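# Globally Convergent Policy Gradients for Variance Related Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the variance of the total reward is a standard way to control risk in sequential decisions, but the resulting problem is nonconvex even in the space of occupation measures. Tamar, Di Castro and Mannor gave a two time-scale policy gradient algorithm for a penalized form of the problem and showed that its gradient tends to zero. We give an algorithm of the same type that converges almost surely to the global optimum of the constrained problem itself, over all randomized history dependent policies, for all but countably many feasible variance budgets. We also obtain global convergence for the Sharpe ratio and for every bounded lower semicontinuous function of the mean and variance. The algorithm uses one episode per update and needs no regularization or gradient domination assumption. For the penalized problem with a finite horizon, finitely many parameters suffice, and we prove an asymptotic rate.

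## 1. Introduction

Most of Reinforcement Learning (RL) judges a policy by the mean $J$ of its total reward. In finance and control, the variance $V$ of that reward often matters as well. This leads to criteria such as

(a) the largest $J$ subject to $V\le b$;

(b) the smallest $V$ subject to a lower bound on $J$;

(c) the largest Sharpe ratio $J/\sqrt V$;

(d) the largest $J-c\sqrt V$.

Tamar, Di Castro & Mannor (2012), henceforth TDM, developed policy gradient algorithms for these criteria. For (a) they use the penalized objective
$$f_\lambda=J-\lambda g(V-b),\qquad g(x)=\max(0,x)^2.$$
Their main result, Theorem 4.3, states that $\nabla f_\lambda(\theta_k)\to0$ almost surely. Later actor-critic and block coordinate methods also have local guarantees (Prashanth & Ghavamzadeh, 2016; Xie et al., 2018; Panda et al., 2026).

Global guarantees are available for neighboring problems. Zhong et al. (2020) constrain a different quantity, the steady state variance of the one-step reward. Montenegro et al. (2024) prove last-iterate convergence under constraints, assuming gradient domination and a saddle point. Wang et al. (2024) treat unconstrained optimized certainty equivalents, including $J-cV$, by reduction to a risk neutral policy optimization oracle. Results for general utilities rely on concavity in the occupation measure (Zhang et al., 2020; Barakat et al., 2025; Wolf et al., 2026). For the expected reward, unregularized softmax policy gradient converges globally with exact gradients (Agarwal et al., 2021) and, over a finite horizon, with sampled episodes (Robertson et al., 2025). None of these results covers (a) in general, since it can have spurious local maxima even with a single decision.

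We prove three results under the step size conditions of TDM.

1. Their recursion, run on a softmax table that remembers the time and the accumulated reward, becomes first order optimal against history dependent policies. No concavity or countability assumption is needed (Theorem 4.2, Corollary 4.3).
2. If the policy also learns which of several tables to use, it reaches the global optimum of (a), with no penalty bias and no bound on the episode length. Criteria (b)–(d) are handled in the same way (Theorem 5.1). This is our main result.
3. For $f_\lambda$ and a finite horizon, finitely many tables give the exact global optimum, at rate $O(k^{-\rho})$ for any prescribed $\rho<1/4$ (Theorem 5.2).

## 2. Framework and Background

We first fix the model and then describe the obstacles to a global result.

### 2.1. Definitions

The Markov decision process has finite state and action sets $X$ and $U$, unknown transition probabilities $P_u(y|x)$, and rewards $r(x)$. An episode starts at $x_0=x^*$ and ends at $\tau=\min\{t>0:x_t=x^*\}$. Its total reward is $B=\sum_{t<\tau}r(x_t)$. A *policy* $\pi$ may be randomized and history dependent. Put
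$$\phi=(B,B^2),\qquad m(\pi)=\mathbb E_\pi[\phi]=(J,M),\qquad V=M-J^2 .$$
We regard all criteria, including $f_\lambda$, as functions of $m\in\mathbb R^2$. The set of achievable $m$ is denoted by $K$.

The following is weaker than the ergodicity assumed by TDM and is in force throughout.

**Assumption 2.1.** Under every deterministic stationary policy, $x^*$ is reachable from every state.

Let $X_0=\{x^*\}$ and $X_{j+1}=X_j\cup\{x:P_u(X_j|x)>0\ \forall u\}$. These sets eventually equal $X$, since otherwise some deterministic policy avoids $x^*$. Hence $\tau$ has geometric tails, uniformly over policies. In particular, $K$ is bounded.

The value of the constrained problem and its strict version are
$$J^*(b)=\sup\{J(\pi):V(\pi)\le b\},\qquad J^\circ(b)=\sup\{J(\pi):V(\pi)<b\}.$$
Since $J^\circ$ is the left limit of the monotone function $J^*$, they agree for all but countably many $b$.

We use two standard facts. A martingale converges on the event that its conditional variances are summable. Also, if $Y_k,Y_k',Y_k''\ge0$ are adapted and
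$$\mathbb E[Y_{k+1}|\mathcal F_k]\le Y_k-Y_k'+Y_k'',\tag{RS}$$
then on $\{\sum Y_k''<\infty\}$, almost surely, $Y_k$ converges and $\sum Y_k'<\infty$ (Robbins & Siegmund, 1971).

### 2.2. The Challenges of Global Optimization

Consider one decision between the sure rewards $0$ and $1$, and let $p$ be the probability of the latter. Then $J=p$ and $V=p(1-p)$. With $b=1/8$, the optimum is $p=1$.

First, a vanishing gradient says little. In softmax coordinates the gradient is proportional to $p(1-p)f_\lambda'(p)$. It vanishes as $p\to0$, although this is the worst feasible policy.

Second, there are spurious local maxima. We have $f_\lambda'(0)=1$ and $f_\lambda'(1/4)=1-\lambda/16$, so for every $\lambda>16$ one lies in $(0,1/4)$.

Third, in longer problems Markov policies can be strictly suboptimal. Remembering the time and the accumulated reward repairs this (Mannor & Tsitsiklis, 2011). However, episodes always start at $x^*$, so the visiting probabilities of the augmented states have no positive lower bound.

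## 3. Formulae for the Moments and the Softmax Dynamics

This section contains the deterministic part of the analysis.

Fix a depth $H\ge1$. A *node* is a triple $s=(t,x_t,\sum_{j<t}r(x_j))$, with $t<\min(H,\tau)$, that the uniform policy visits with positive probability. There are finitely many nodes, and an episode visits each at most once.

Let $\Pi_H$ be the set of policies that act uniformly from time $H$ on, and let $K_H=m(\Pi_H)$. By the tail bound, every point of $K$ is within $Ce^{-cH}$ of $K_H$, for some constants $C,c>0$.

A *node policy* $\mu(u|s)$ is a member of $\Pi_H$ that depends only on the current node. Write $d_\pi(s)$ for the probability of visiting $s$, and $d_\pi(s,u)$ for that of visiting $s$ and choosing $u$. Let $Q_\mu(s,u)\in\mathbb R^2$ be the mean of $\phi$ when the process starts at $s$, takes $u$, and then follows $\mu$. Set
$$W_\mu(s)=\sum_u\mu(u|s)Q_\mu(s,u),\qquad A_\mu(s,u)=Q_\mu(s,u)-W_\mu(s).$$
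These quantities are polynomials in $\mu$.

A *table* $\theta$ defines the node policy $\mu_\theta(u|s)\propto e^{\theta(s,u)}$. We write $m(\theta)=m(\mu_\theta)$. The score of an episode is $z=\sum_{t<\min(H,\tau)}\nabla\log\mu_\theta(u_t|s_t)$.

**Proposition 3.1.**

*(a) For $c\in\mathbb R^2$, $\nabla\langle c,m(\theta)\rangle=\mathbb E[\langle c,\phi\rangle z]$. The first two derivatives of $m(\theta)$, and $\mathbb E[|\phi|^2(1+|z|^2)]$, are bounded uniformly in $\theta$ and $H$.*

*(b) For $\pi\in\Pi_H$ and a node policy $\mu$,*
$$m(\pi)-m(\mu)=\sum_{s,u}d_\pi(s,u)A_\mu(s,u).$$

*(c) With $\mu=\mu_\theta$, we have $\partial m/\partial\theta(s,u)=d_\mu(s,u)A_\mu(s,u)$.*

*Proof.* (a) Differentiate the finite sum over the first $H$ steps. This gives the stated gradient and the Hessian $\mathbb E[\langle c,\phi\rangle(zz^\top+\nabla z)]$. Distinct steps involve distinct rows of $\theta$, so $|z|^2\le2\tau$ and $\|\nabla z\|\le1$. The tail bound finishes the proof.

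(b) Under $\pi$, follow $W_\mu(s_0),W_\mu(s_1),\dots$ until time $\min(H,\tau)$. Let the last term be the conditional mean of $\phi$ at that time, which does not depend on the policy. The expected increment after choosing $u$ at $s$ is $A_\mu(s,u)$. Summing the increments proves the claim.

(c) Put $\pi=\mu_{\theta'}$ in (b), differentiate at $\theta'=\theta$, and use $\sum_u\mu(u|s)A_\mu(s,u)=0$. □

Every $\pi\in\Pi_H$ has the same $d_\pi(s,u)$ as a node policy with $\mu(u|s)=d_\pi(s,u)/d_\pi(s)$ at the visited nodes. By (b), $K_H$ is a polynomial image of a product of simplices, so it is compact and semialgebraic.

The next lemma takes the place of concavity. It relies on $m$ having only two coordinates.

**Lemma 3.2.** *Let $F:\mathbb R^2\to\mathbb R$ be differentiable. Consider the node policies $\mu$ for which $c=\nabla F(m(\mu))$ is nonzero and*
$$d_\mu(s,u)\langle c,A_\mu(s,u)\rangle=0\quad\text{for all }s,u.\tag{1}$$
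*Over these policies, $c/|c|$ takes finitely many values.*

*Proof.* There are finitely many supports $\Sigma=\{(s,u):d_\mu(s,u)>0\}$. Fix one, and let $K_\Sigma$ be the set of moments of node policies with support $\Sigma$. By (1) and Proposition 3.1(b), $\langle c,\cdot\rangle$ is constant on $K_\Sigma$. If $K_\Sigma$ contains two points, $c$ is orthogonal to their difference, which leaves two directions. Otherwise $\Sigma$ determines $m(\mu)$, and hence $c$. □

The last lemma concerns a single softmax decision. Part (a) is a version, for arbitrarily varying payoffs, of the exploration property of Robertson et al. (2025). Conservation of the sum of the logits, and exponentials of logits as potentials, are known tools for gradient bandits (see Baudry et al., 2025).

**Lemma 3.3.** *On a finite set of actions, let $\mu_k(u)\propto e^{\psi_k(u)}$ and*
$$\psi_{k+1}(u)=\psi_k(u)+\gamma_k\mu_k(u)\big(q_k(u)-\langle\mu_k,q_k\rangle\big)+\xi_k(u).$$
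*Suppose that $0\le\gamma_k\to0$, $\sum\gamma_k=\infty$, $(q_k)$ is bounded, and $\sum\xi_k$ converges. Then*

*(a) $\sum_k\gamma_k\mu_k(u)=\infty$ for every $u$;*

*(b) if $q_k\to q$, then $\langle\mu_k,q\rangle\to\max_uq(u)$.*

*Proof.* Define
$$\bar\psi_k=\psi_k+\sum_{j\ge k}\xi_j,\quad w_k(u)=e^{-\bar\psi_k(u)},\quad Z_k=\sum_ue^{\psi_k(u)},\quad \delta_k=\gamma_k/Z_k .$$
The increments of $\bar\psi_k$ are the drift terms, which sum to zero over $u$. So $\prod_uw_k(u)$ is constant. The drift tends to zero and $w_k(u)\mu_k(u)=(1+o(1))/Z_k$. Therefore
$$w_{k+1}(u)-w_k(u)=-\delta_k\big(q_k(u)-\langle\mu_k,q_k\rangle+o(1)\big).\tag{2}$$

Suppose $\sum\delta_k<\infty$. Then every $w_k(u)$ is bounded above. Their product is constant, so they are also bounded away from zero. Thus $Z_k$ is bounded and $\sum\gamma_k<\infty$, a contradiction. Hence $\sum\delta_k=\infty$.

(a) If the series were finite, $\psi_k(u)$ would converge. But then $\gamma_k\mu_k(u)=\delta_ke^{\psi_k(u)}$ would not be summable.

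(b) Let $q(u)<q(u')$. By (2), $w_k(u)-w_k(u')$ has increments $\delta_k(q(u')-q(u)+o(1))$, so it tends to infinity. Hence $\psi_k(u)\to-\infty$. The largest logit is at least the average logit, which converges. So $\mu_k(u)\to0$. □

## 4. Gradient Based Algorithms

We now describe the criteria that the tables optimize, the algorithm, and its convergence.

### 4.1. Penalties with a target

For a target $y\in\mathbb R$, let
$$V_y(m)=\mathbb E(B-y)^2=M-2yJ+y^2=V+(J-y)^2 .$$
This is an affine function of $m$. It is at least $V$, with equality at $y=J$. Consequently
$$L_y(m)=J-\lambda g(V_y(m)-b)$$
is concave in $m$, and $f_\lambda=\max_yL_y$. Auxiliary variables of this kind are classical (Li & Ng, 2000; Xie et al., 2018; Wang et al., 2024; Xia & Yu, 2025). Moving $y$ by local steps would bring back the local maxima. We instead give different targets their own tables, and make the choice of table the first decision of the policy.

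### 4.2. Simulation based optimization

There are $N\le\infty$ tables. Table $i$ has a depth $H_i$, parameters $\theta^i$ with arbitrary initial values, a moment estimate $\tilde m^i$, and a criterion $F_i:\mathbb R^2\to\mathbb R$. Let $h_i$ be $F_i$ clipped to an interval $[-D,D]$.

The table is selected by *gates*. Gate $n<N$ is a softmax decision between "stop" and "go", with two logits $\omega^n$ that start at zero. The gates are tried in order, and the first stop selects its table. If $N<\infty$ and no gate stops, table $N$ is used. At any time only finitely many gates have been changed, so the selection terminates almost surely. Let $p_k(i)$ be the probability of selecting table $i$ in episode $k\ge1$.

In episode $k$, draw $i=i_k\sim p_k$ and run $\mu_{\theta^i_k}$. Observe $\phi_k$ and the score $z_k$, and put $\zeta_k=\nabla_\omega\log p_k(i)$. Update
$$\begin{aligned}
\tilde m^i_{k+1}&=\tilde m^i_k+\alpha_k\ell_i^{-2}(\phi_k-\tilde m^i_k),\\
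\theta^i_{k+1}&=\theta^i_k+\beta_k\ell_i^{-9}\langle\nabla F_i(\tilde m^i_k),\phi_k\rangle z_k,\\
\omega_{k+1}&=\omega_k+\beta_kh_i(\tilde m^i_k)\zeta_k .
\end{aligned}\tag{3}$$
The other tables are unchanged. Write $m^i_k=m(\theta^i_k)$ and $e^i_k=\tilde m^i_k-m^i_k$.

**Assumption 4.1.**

(i) The weights satisfy $\ell_i\ge1$ and $\sum_i\ell_i^{-2}<\infty$.

(ii) On each bounded set, the norm and the Lipschitz constant of $\nabla F_i$ are at most $C\ell_i$, with $C$ independent of $i$.

(iii) $F_i\le D$ on $K$ for all $i$, where $D<\infty$ if $N=\infty$.

(iv) $\sum_i\ell_i^4|e^i_1|^2<\infty$ almost surely.

For finite $N$ we may take $\ell_i=1$, $D=\infty$ and any initial estimates. The assumption then asks only for locally Lipschitz gradients. For $N=\infty$, condition (iv) holds if $\tilde m^i_1$ is the average of $\phi$ over $\lceil\ell_i^6\rceil$ episodes of the initial policy of table $i$. These can be simulated when the table is first drawn.

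Let $\pi_k$ be the policy played in episode $k$, including the draw of the table. Among the tables drawn so far, let $\hat\imath_k$ maximize $h_i(\tilde m^i_k)$, and let $\hat\mu_k$ be the policy of that table.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold. Let $\alpha_k,\beta_k\in(0,1]$ satisfy $\sum\alpha_k=\sum\beta_k=\infty$, $\sum(\alpha_k^2+\beta_k^2)<\infty$ and $\beta_k/\alpha_k\to0$. Then almost surely:*

*(a) For each $i$, $F_i(m^i_k)$ converges to a limit $F_i^\infty$, and $G^i_k:=\nabla_\theta F_i(m(\theta^i_k))\to0$.*

*(b) For each $i$, some limit point $m$ of $(m^i_k)$ satisfies*
$$\langle\nabla F_i(m),m'-m\rangle\le0\quad\text{for all }m'\in K_{H_i}.\tag{4}$$
*If $\nabla F_i$ has no zeros, every limit point does.*

*(c) $\Phi_k=\sum_ip_k(i)h_i(m^i_k)$ converges. Both $\lim_k\Phi_k$ and $\liminf_kh_{\hat\imath_k}(m(\hat\mu_k))$ are at least $\sup_iF_i^\infty$.*

*Proof.* Let $\mathcal F_k$ contain all initial values and the episodes before the $k$th. Let $\mathbb E^i$ denote expectation given $\mathcal F_k$ and $i_k=i$, and let $\Delta$ denote the increment in episode $k$.

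*Step 1: the estimates are bounded.* Let $O$ be a closed ball containing $K$. Given $i_k=i$, the mean of $\tilde m^i_{k+1}$ is a convex combination of $\tilde m^i_k$ and $m^i_k\in O$, and its variance is at most $C\alpha_k^2$. Comparing with the projection of this mean onto $O$ gives
$$\mathbb E^i\operatorname{dist}(\tilde m^i_{k+1},O)^2\le\operatorname{dist}(\tilde m^i_k,O)^2+C\alpha_k^2 .$$
By (RS) and Assumption 4.1(iv), $\sum_i\operatorname{dist}(\tilde m^i_k,O)^2$ converges. So $\sup_{i,k}|\tilde m^i_k|<\infty$.

Below, $C_k$ denotes an $\mathcal F_k$-measurable quantity that does not depend on $i$ and is almost surely bounded in $k$. It may change from line to line.

*Step 2: a Lyapunov function.* We combine the objective with the tracking error, as is usual in compositional optimization (Wang, Fang & Liu, 2017; Chen et al., 2021). Dropping indices, Proposition 3.1(a) gives
$$|\mathbb E^i\Delta\theta-\beta\ell^{-9}G|\le C_k\beta\ell^{-8}|e|,\qquad \mathbb E^i|\Delta\theta|^2\le C_k\beta^2\ell^{-16}.$$
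The gradient of $F(m(\theta))$ is $C\ell$-Lipschitz. By Taylor's formula and Young's inequality,
$$\mathbb E^i\Delta F(m)\ge\tfrac12\beta\ell^{-9}|G|^2-C_k\beta\ell^{-7}|e|^2-C_k\beta^2\ell^{-15}.\tag{5}$$

The new error is $(1-\alpha\ell^{-2})e+\alpha\ell^{-2}(\phi-m)-\Delta m$. Its middle term has mean zero, and
$$|\mathbb E^i\Delta m|\le C_k\big(\beta\ell^{-9}|G|+\beta\ell^{-8}|e|+\beta^2\ell^{-16}\big),\qquad \mathbb E^i|\Delta m|^2\le C_k\beta^2\ell^{-16}.$$
Expand the square and multiply by $\ell^4$. Use $|e|\le C_k$, and apply Young's inequality to $\ell^{-5}|e||G|=(\ell|e|)(\ell^{-6}|G|)$. This yields
$$\mathbb E^i\Delta(\ell^4|e|^2)\le-(\alpha-C_k\beta)\ell^2|e|^2+\tfrac14\beta\ell^{-12}|G|^2+C_k(\alpha^2+\beta^2).\tag{6}$$

Define
$$Y^i_k=\ell_i^4|e^i_k|^2+\ell_i^{-3}\big(\sup\nolimits_KF_i-F_i(m^i_k)\big),\qquad \mathcal E_k=\sum_ip_k(i)\ell_i^2|e^i_k|^2 .$$
The second term of $Y^i_k$ is at most $C\ell_i^{-2}$, so $Y_k=\sum_iY^i_k$ is finite. By (5) and (6),
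$$\mathbb E^i\Delta Y^i\le-(\alpha-C_k\beta)\ell^2|e|^2-\tfrac14\beta\ell^{-12}|G|^2+C_k(\alpha^2+\beta^2).$$
Apply (RS) to $Y_k$ and to each $Y^i_k$, with
$$Y_k''=(C_k\beta_k-\alpha_k/2)_+\,\mathcal E_k+C_k(\alpha_k^2+\beta_k^2).$$
This is summable because its first term is eventually zero. Thus $Y_k$ and all $Y^i_k$ converge, and
$$\sum_k\alpha_k\mathcal E_k<\infty,\qquad \sum_k\beta_kp_k(i)|G^i_k|^2<\infty\quad\text{for every }i.\tag{7}$$
In particular $\sum\beta_k\mathcal E_k<\infty$. Now (5) and (RS) show that $F_i(m^i_k)$ converges. Hence $|e^i_k|$ converges too.

*Step 3: every table keeps learning.* Let $P_k(n)=\sum_{i\ge n}p_k(i)$ be the probability of reaching gate $n$. This gate follows the recursion of Lemma 3.3 with $\gamma_k=\beta_kP_k(n)$ and
$$q_k(\text{stop})=h_n(\tilde m^n_k),\qquad q_k(\text{go})=\sum_{i>n}\frac{p_k(i)}{P_k(n+1)}h_i(\tilde m^i_k).\tag{8}$$
The noise is a martingale difference with conditional variance at most $C_k\beta_k^2$, so its sum converges. Since $P_k(1)=1$, Lemma 3.3(a) and induction on $n$ give
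$$\sum_k\beta_kP_k(n)=\sum_k\beta_kp_k(n)=\infty\quad\text{for every }n.\tag{9}$$
By (7) and (9), the limit of $|e^i_k|$ is zero. Moreover, $\ell_i|e^i_k|\le\sqrt{Y_k}/\ell_i$, and $\ell_i\to\infty$ if $N=\infty$. Therefore
$$\sup_i|h_i(\tilde m^i_k)-h_i(m^i_k)|\le C_k\sup_i\ell_i|e^i_k|\to0.\tag{10}$$

*Step 4: the gradient vanishes.* Fix $i$ and drop it from the notation. Put $\gamma_k=\beta_k\ell^{-9}p_k(i)$ and $c_k=\nabla F(\tilde m_k)$. A subscript $k$ on $d,\mu,Q,W,A$ refers to $\theta_k$. By Proposition 3.1(c),
$$\theta_{k+1}(s,u)=\theta_k(s,u)+\gamma_kd_k(s)\mu_k(u|s)\langle c_k,A_k(s,u)\rangle+\xi_k(s,u),\tag{11}$$
where $\sum\xi_k$ converges, as in Step 3.

Suppose $|G_k|\ge2\varepsilon$ infinitely often. The drift in (11) is $O(\gamma_k)$ and the gradient is Lipschitz. So there is $\delta>0$ with the following property: for every large such $k$, we have $|G_j|\ge\varepsilon$ whenever $j\ge k$ and $\sum_{l=k}^{j-1}\gamma_l\le\delta$. By (9), $\sum_{j\ge k}\gamma_j|G_j|^2\ge\varepsilon^2\delta$ for infinitely many $k$, contradicting (7). This proves (a).

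*Step 5: first order optimality.* The sequence $m_k$ is bounded and its increments tend to zero, so its limit set $\Lambda$ is compact and connected. A zero of $\nabla F$ in $\Lambda$ satisfies (4), so assume that there is none.

Every point of $\Lambda$ is $m(\mu)$ for a limit point $\mu$ of $(\mu_k)$, and $\mu$ satisfies (1) by Step 4. By Lemma 3.2, the continuous map $\nabla F/|\nabla F|$ takes finitely many values on $\Lambda$. It therefore equals a single vector $c$ there. Since $e_k\to0$, we get $c_k/|c_k|\to c$, with $|c_k|$ bounded and eventually bounded away from zero.

For large $k$, row $s$ of (11) is the recursion of Lemma 3.3 with steps $\gamma_k|c_k|d_k(s)$ and payoffs $\langle c_k/|c_k|,Q_k(s,\cdot)\rangle$.

We claim that $\sum_k\gamma_kd_k(s)=\infty$ at every node. At the root this is (9). Any other node $s'$ follows some pair $(s,u)$ with a fixed probability $\kappa>0$, so $d_k(s')\ge\kappa d_k(s)\mu_k(u|s)$. Lemma 3.3(a) carries the claim from $s$ to $s'$.

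Now let $W^*$ and $Q^*$ be the optimal values for maximizing $\mathbb E\langle c,\phi\rangle$ over $\Pi_H$, given by finite horizon dynamic programming (Puterman, 1994). We show by backward induction that $\langle c,W_k(s)\rangle\to W^*(s)$. The vector $Q_k(s,u)$ is a fixed convex combination of constants and of values $W_k(s')$ at the next time step. So the payoffs at $s$ converge to $Q^*(s,\cdot)$, and Lemma 3.3(b) completes the induction step.

At the root we obtain $\langle c,m_k\rangle\to\max_{m'\in K_H}\langle c,m'\rangle$. Thus (4) holds throughout $\Lambda$, proving (b).

*Step 6: the gates.* Let
$$\Phi^n_k=\sum_{i\ge n}\frac{p_k(i)}{P_k(n)}h_i(m^i_k).$$
This changes only if $i_k\ge n$. Condition on that event, and split the change into two parts.

First move the gates with the tables fixed. Let $\zeta$ be the part of the score belonging to gates $j\ge n$. A gate with stopping probability $\sigma_j$ contributes $2\sigma_j(1-\sigma_j)$ to the mean of $|\zeta|^2$ when it is reached. Hence
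$$\mathbb E|\zeta|^2\le2\sum_{j\ge n}p_k(j)/P_k(n)=2 .$$
Also $\|\nabla\zeta\|\le1$, so the Hessian of $\Phi^n$ in the gate logits is bounded. The mean step is $\beta_k(\nabla_\omega\Phi^n+v)$, where
$$v=\mathbb E\big[(h_i(\tilde m^i_k)-h_i(m^i_k))\zeta\big],\qquad |v|^2\le C_k\mathcal E_k/P_k(n)$$
by Cauchy–Schwarz. Since $\langle a,a+v\rangle\ge-|v|^2/4$ for every $a$, this part has mean at least $-C_k(\beta_k\mathcal E_k/P_k(n)+\beta_k^2)$.

Next move table $i=i_k$. The change is $\Delta h_i(m^i)$ times a factor in $[0,1]$ that is determined by $\mathcal F_k$ and $i$. On $K$ we have $h_i=\max(F_i,-D)$. Jensen's inequality and (5) give
$$\mathbb E^i\Delta h_i(m^i)\ge-C_k(\beta_k\ell_i^2|e^i_k|^2+\beta_k^2).$$

Adding the two parts and removing the conditioning,
$$\mathbb E[\Phi^n_{k+1}|\mathcal F_k]\ge\Phi^n_k-C_k(\beta_k\mathcal E_k+\beta_k^2).$$
The sequence $\Phi^n_k$ is bounded, so by (RS) it has a limit $\Phi^n_\infty$. Put $h_n^\infty=\max(F_n^\infty,-D)$. By (10), the payoffs (8) converge to $h_n^\infty$ and $\Phi^{n+1}_\infty$. Lemma 3.3(b) gives
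$$\Phi^n_\infty=\max(h_n^\infty,\Phi^{n+1}_\infty)\qquad(n<N).$$
If $N$ is finite, also $\Phi^N_\infty=h_N^\infty$. Hence $\lim\Phi_k=\Phi^1_\infty\ge F_n^\infty$ for every $n$.

Finally, every table is eventually drawn, by (9) and the conditional Borel–Cantelli lemma. The claim about $\hat\imath_k$ then follows from (10). □

With one table and $F_1=f_\lambda$, the policy update is
$$\theta_{k+1}=\theta_k+\beta_k\big(B_k-\lambda g'(\tilde V_k-b)(B_k^2-2\tilde J_kB_k)\big)z_k,\qquad\tilde V_k=\tilde M_k-\tilde J_k^2.\tag{12}$$
This is the update of TDM, except that we track the second moment in place of the variance. (Their equation (13) prints $2\tilde J_k$ where their Lemma 4.2 gives $2\tilde J_kB_k$.) Theorem 4.2(a) is then their conclusion, and part (b) adds the following.

**Corollary 4.3.** *Almost surely, every limit point $(J,V)$ of the means and variances under (12) satisfies, with $\nu=\lambda g'(V-b)$,*
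$$J(\pi)-J\le\nu\big(V(\pi)-V+(J(\pi)-J)^2\big)\quad\text{for all }\pi\in\Pi_H.$$
*Thus, if $V\le b$, the point is globally optimal in $\Pi_H$. If $V>b$, it has the least variance in $\Pi_H$ for its mean.*

*Proof.* The gradient $\nabla f_\lambda=(1+2\nu J,-\nu)$ is never zero. Substitute it in (4). □

## 5. Global Optimality

We now choose the criteria $F_i$ so that the spurious optima disappear. The hypotheses of Theorem 4.2 on step sizes and initial estimates remain in force.

### 5.1. The exact criteria

In each case below, the tables enumerate all pairs of a listed criterion and a depth $H\ge1$.

**Theorem 5.1.** *The following hold almost surely. All suprema are over randomized history dependent policies.*

*(a) Suppose some policy has $V<b$, and let $D\ge1+\sup_\pi|J(\pi)|$. Use*
$$F=J-2D\delta^{-2}g(V_y-b+\delta),\qquad y\in\mathbb Q,\quad\delta\in\{1,\tfrac12,\tfrac13,\dots\},$$
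*with $\ell_i=i\,\delta^{-2}(1+y^2)^2$. Then*
$$V(\hat\mu_k)<b\ \text{ for all large }k,\qquad J(\hat\mu_k)\to J^\circ(b).$$
*The policy being played satisfies $J(\pi_k)\to J^\circ(b)$ and $\limsup V(\pi_k)\le b$. For all but countably many $b$, the limit is $J^*(b)$.*

*(b) Suppose $\inf_\pi V(\pi)>0$ and some policy has $J>0$. Use $F=2aJ-a^2M$ for rational $a>0$, with $D=1$ and $\ell_i=i(1+a)^2$. Then the Sharpe ratio of $\hat\mu_k$ converges to its supremum.*

*(c) Let $f:\mathbb R^2\to[-D,D]$ be lower semicontinuous. Use all $F=a-c|m-m_0|^2$ with rational parameters, $c>0$ and $F\le f$, and take $\ell_i=i(1+c)(1+|m_0|)$. Then $f(m(\hat\mu_k))\to\sup_Kf$.*

*Proof.* In each case Assumption 4.1(i)–(iii) holds by inspection, and every $F_i$ is concave. So (4) gives $F_i^\infty=\max_{K_{H_i}}F_i$. Each criterion is continuous and occurs with every depth, and $\bigcup_HK_H$ is dense in $K$. Hence $\sup_iF_i^\infty=\sup_i\sup_KF_i$.

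Suppose a function $f$ satisfies $h_i\le f$ on $K$ for all $i$, and $\sup_i\sup_KF_i\ge f^*:=\sup_Kf$. Then Theorem 4.2(c) gives
$$f(m(\hat\mu_k))\to f^*,\qquad\sum_ip_k(i)\,|f(m^i_k)-f^*|\to0.\tag{13}$$
We check these two conditions in each case.

(a) Let $f=J$ if $V<b$, and $f=-D$ otherwise. Then $f^*=J^\circ(b)$. We always have $F\le J$. If $V\ge b$, then $V_y-b+\delta\ge\delta$, so $F\le J-2D\le-D$. Thus $h_i\le f$ on $K$. If $V<b$, a rational $y$ near $J$ and a small $\delta$ give $F=J$. So (13) holds.

Since $f^*\ge1-D$, the claims about $\hat\mu_k$ follow. For the same reason, the probability under $p_k$ of the tables with $V\ge b$ tends to zero. Hence $\sum_ip_k(i)|J^i_k-J^\circ(b)|\to0$, where $J^i_k$ and $V^i_k$ denote the mean and variance of table $i$. This gives $J(\pi_k)\to J^\circ(b)$. By the law of total variance and the boundedness of $K$,
$$V(\pi_k)=\sum_ip_k(i)\big(V^i_k+(J^i_k-J(\pi_k))^2\big)\le b+o(1).$$

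(b) Here $F=1-\mathbb E(1-aB)^2$, the regression form of the Sharpe ratio (Britten-Jones, 1999). Take $f=\sup_aF=\max(J,0)^2/M$. Both conditions hold. For a positive Sharpe ratio $S$ we have $f=S^2/(1+S^2)$, which is strictly increasing in $S$, so (13) proves the claim.

(c) Clearly $h_i\le f$. Fix $m$ and a rational $a<f(m)$. There is a ball of some radius $2\varrho$ about $m$ on which $f>a$. Choose a rational $c>0$ with $a-c\varrho^2\le-D$. Every rational $m_0$ within $\varrho$ of $m$ then gives $F\le f$, and $F(m)\to a$ as $m_0\to m$. Thus $\sup_iF_i=f$, and (13) applies. □

Part (c) covers the other two criteria of the introduction, with $D=2$. For the smallest variance subject to $J>c$, take $f=-\arctan V$ on $\{J>c\}$ and $f=-2$ elsewhere. For $J-c\sqrt V$, take $f=\arctan(J-c\sqrt{\max(V,0)})$.

### 5.2. Finitely many tables

For the objective of TDM a small change to (12) is enough. Fix $H$, and cover the range of $J$ by closed intervals $I_1,\dots,I_N$ of length at most $\eta\le1$. Use $\ell_i=1$, $D=\infty$, depth $H$, and
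$$F_i(m)=J-\lambda g\big(V+\operatorname{dist}(J,I_i)^2-b\big)\le f_\lambda(m).$$
If $y$ is the point of $I_i$ nearest to $J$, then $F_i(m)=L_y(m)$ and $\nabla F_i(m)=\nabla L_y(m)$. So table $i$ runs (12) with $\tilde J_k$ clipped to $I_i$, and with the variance estimate taken about the clipped value.

Let $f^*_H=\max_{K_H}f_\lambda$. This is within $Ce^{-cH}$ of the optimum over all policies, and equals it if episodes last at most $H$ steps. Define the optimality gap
$$\mathrm{gap}_k=\sum_ip_k(i)\big(f_H^*-f_\lambda(m^i_k)\big).$$

**Theorem 5.2.** *There are constants $C,\eta_0>0$, depending on the problem, such that almost surely:*

*(a) $\limsup_k\mathrm{gap}_k\le C\eta^2$;*

*(b) if $\eta\le\eta_0$, then $\mathrm{gap}_k\to0$;*

*(c) if also $\beta_k=k^{-3/4}$ and $\alpha_k=k^{\rho-3/4}$ with $0<\rho<1/4$, then $\sup_kk^\rho\,\mathrm{gap}_k<\infty$.*

*Proof.* It suffices to bound $\Gamma_k=f_H^*-\Phi_k\ge\mathrm{gap}_k\ge0$.

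(a) Let $\Psi(y)=\max_{K_H}L_y$. Let $m^*$ maximize $f_\lambda$ on $K_H$, and let $y^*$ be its mean. Then $\Psi\le\Psi(y^*)=f_H^*$. Choose $i$ with $y^*\in I_i$. Take a limit point $m=(J,M)$ of this table satisfying (4), and let $y$ be the point of $I_i$ nearest to $J$. Since $L_y$ is concave, $m$ maximizes it on $K_H$. Therefore
$$F_i^\infty=\Psi(y)\ge L_y(m^*)\ge f_H^*-C(y-y^*)^2,$$
and Theorem 4.2(c) applies.

(b) The function $\Psi$ is continuous and semialgebraic, with a maximum at $y^*$. So there is $\eta_0>0$ such that on $(y^*,y^*+\eta_0]$ it is either constant or differentiable with $\Psi'<0$. The symmetric statement holds on the left.

Suppose $y>y^*$, so that $J\ge y$. The function $y'\mapsto L_{y'}(m)$ lies below $\Psi$ and touches it at $y$. Its derivative there is
$$2\lambda g'(V_y(m)-b)(J-y)\ge0 .$$
This excludes $\Psi'(y)<0$, so $\Psi(y)=f_H^*$. The case $y<y^*$ is symmetric, and $y=y^*$ is immediate. Hence $\Gamma_k\to0$.

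(c) Let $\chi$ be the vector of all action probabilities of the gates and tables. Let $\nabla$ denote the gradient in all logits. Both $\Gamma=f_H^*-\Phi$ and $\nabla\Phi$ are semialgebraic functions of $\chi$. We first prove an inequality of Łojasiewicz type: for some $\varepsilon_0>0$,
$$|\nabla\Phi|\ge\varepsilon_0\Gamma\quad\text{whenever }\Gamma\le\varepsilon_0.\tag{14}$$
If this fails, the semialgebraic set
$$\{(\chi,\varepsilon):\chi>0,\ 0<\Gamma\le\varepsilon,\ |\nabla\Phi|<\varepsilon\Gamma\}$$
has a point $(\chi_0,0)$ in its closure. By the curve selection lemma (Bochnak et al., 1998, Proposition 8.1.13), some analytic curve $(\chi(t),\varepsilon(t))$ passes through this point at $t=0$ and lies in the set for small $t>0$. The logits $\log\chi(t)$ have speed $O(1/t)$, and $\varepsilon(t)=O(t)$. So $\frac{d}{dt}\log\Gamma(\chi(t))$ is bounded as $t\downarrow0$. This contradicts $\Gamma(\chi(t))\to0$.

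As in Steps 2 and 6, the joint update of all logits has mean $\beta_k(\nabla\Phi+v)$ with $|v|^2\le C_k\mathcal E_k$, and second moment at most $C_k\beta_k^2$. Since $\nabla\Phi$ is Lipschitz,
$$\mathbb E[\Gamma_{k+1}|\mathcal F_k]\le\Gamma_k-\tfrac12\beta_k|\nabla\Phi|^2+C_k(\beta_k\mathcal E_k+\beta_k^2).$$
Multiply by $(k+1)^\rho$ and use $k^\rho\beta_k=\alpha_k$. Then (RS) applies to $k^\rho\Gamma_k$ with
$$Y_k''=\big(\rho k^{\rho-1}\Gamma_k-\tfrac12k^{\rho-3/4}|\nabla\Phi|^2\big)_++C_k(\alpha_k\mathcal E_k+\alpha_k\beta_k).$$
By (b), inequality (14) applies for all large $k$. Maximizing the resulting quadratic in $\Gamma_k$ bounds the first term by $O(k^{\rho-5/4})$, which is summable. The second term is summable by (7). Hence $k^\rho\Gamma_k$ converges. □

## 6. Conclusion

We have strengthened the stationarity guarantee of TDM to almost sure global optimality. The algorithm keeps their likelihood ratio update and step size conditions. It adds memory of the time and accumulated reward, and a learned choice among targets.

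Several limitations remain. The results concern softmax tables, whereas TDM allow general smooth parameterizations. At the countably many budgets where $J^*$ jumps, we reach only the best strictly feasible value. The guarantees are asymptotic, and the constant in Theorem 5.2(c) may be very large, since softmax policy gradient can take exponential time even without risk (Li et al., 2023). Finally, Theorem 5.1 creates new tables as it runs and damps their updates heavily. It would be useful to know whether a single table, shared among all targets, has the same guarantee.
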